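# The price of feasibility in decentralized optimization over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard decentralized methods need a number of rounds proportional to the network condition number $\chi$ when the graph changes over time, against $\sqrt\chi$ when it is fixed. Existing lower bounds explain this gap only on special graphs where information itself travels slowly. We show that an affine constraint forces the gap on every topology of bounded degree. If the output of an algorithm satisfies a shared equality constraint even when links fail, then it needs $\Omega(\chi\log\frac1\varepsilon)$ rounds on failure-free relabelings of any such graph with large $\chi$. Memory, computation and message size are unrestricted, and the bound is tight. On rings and tori we determine the whole trade-off: if a violation $\delta$ is tolerated, the optimal number of rounds is $\Theta\big(\chi\log(1+\frac1{\varepsilon+\delta\sqrt\chi})\big)$. A shared inequality budget, in contrast, can be respected exactly in $O(\sqrt\chi)$ rounds on these networks.

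## 1 Introduction

In many networked systems the agents share an affine constraint that must hold even if communication breaks down. Generators have to match the demand, and servers have to carry the whole load. The same kind of constraint appears inside algorithms: gossip preserves the sum of the local values, and dual methods keep the sum of the local multipliers at zero. In vehicle fleets and sensor networks, all this has to be done while the communication graph changes.

Methods that maintain such a constraint go back to [9, 10]. They were extended to time-varying graphs in [11], and to a running time quadratic in the number of agents in [12]. On a fixed graph they can be accelerated, which replaces the Laplacian condition number $\chi$ by $\sqrt\chi$ [2, 13]. Optimal methods for coupled and mixed constraints on fixed graphs are given in [7, 8]. On time-varying graphs, ADOM [3] and its extension to affine constraints by Yarmoshik, Rogozin and Gasnikov [1] depend linearly on $\chi$. Lower bounds with this dependence appear in [1, 4, 5, 6].

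However, these lower bounds work by delaying information, so their network factor cannot exceed the time needed to flood a message. They reach $\chi$ only on special sequences, such as stars with a moving center. On the rings used in the experiments of [1], flooding takes $O(\sqrt\chi)$ rounds however the agents are reordered. With long messages, exact averaging is then equally fast [16, 17]. Quadratic lower bounds are known for restricted update rules, namely memoryless averaging [14] and load balancing along matchings [15]. This leaves open whether a better method could keep the constraint and still accelerate on rings, grids or other ordinary networks.

We show that it cannot. Our results are as follows.

- An algorithm whose output remains feasible under link failures is equivalent to one that moves resources along edges (Theorem 1).
- For **every** graph of bounded degree with large $\chi$, such an algorithm needs $\Omega(\chi\log\frac1\varepsilon)$ rounds on relabelings of that graph (Theorem 2). There is no linear span assumption and no bandwidth limit.
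- On rings and tori we find the optimal complexity for all small accuracies and tolerances, also when each graph lasts for several exchanges (Theorems 3 and 4). The lower bound holds even when agents move only locally.
- Shared inequality constraints, raised as an open direction in [1], escape the obstruction (Theorem 5).

Several ingredients are borrowed. The use of indistinguishable executions comes from the coordinated attack problem [18]. The confirmation levels in our algorithms, and their cost of order $1/\delta$, follow Varghese and Lynch [19]. Releasing a resource before it is claimed is the idea of the demarcation protocol [20]. Testing a shuffle against an eigenvector is a standard device for mixing times [21]. Lemma 1 adapts the sweep proof of Cheeger's inequality; see [22] for other step approximations of eigenvectors.

### 1.1 Basic definitions and assumptions

- $W$ denotes the Laplacian of an undirected graph, so $v^\top Wv=\sum_{\{i,j\}\in E}(v_i-v_j)^2$.
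- For a connected graph, $\lambda_2$ and $\lambda_{\max}$ are the smallest positive and the largest eigenvalue of $W$, and $\chi=\lambda_{\max}/\lambda_2$.
- $\Delta$ is the maximal degree. Recall that $\lambda_{\max}\le2\Delta$.

**Notation**

- Stacked vectors are bold: $\mathbf x=(x_1,\dots,x_n)$. The norm is Euclidean unless indicated, and $\mathbf 1$ is the vector of ones.
- Inequalities, minima and positive parts $[\cdot]_+$ of vectors are componentwise.
- $C_L$ is the cycle on $L$ vertices and $\square$ is the Cartesian product of graphs. A torus is a product of copies of $C_L$.

## 2 Problem formulation

### 2.1 Objective and constraints

Agent $i$ holds a strongly convex function $f_i$, a matrix $A_i$, a vector $b_i$ and a starting point $x_i^0$. The problem is

$$\min_{x_1,\dots,x_n}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(A_ix_i-b_i)=0.\tag{1}$$

The point $\mathbf x^0$ is feasible. We fix the scale by assuming $\|\mathbf x^0-\mathbf x^*\|\le\sqrt n$, where $\mathbf x^*$ is the solution. The case $A_i=I$ is called *resource allocation*.

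Our lower bounds use only the scalar instances

$$\min_{\mathbf x\in\mathbb R^n}\ \frac12\sum_{i=1}^n(x_i-a_i)^2\quad\text{s.t.}\quad\sum_{i=1}^nx_i=0,\qquad \mathbf x^0=0,\quad\|\mathbf a\|\le\sqrt n.\tag{2}$$

Here $a_i$ is private, and $x_i^*=a_i-\frac1n\sum_ja_j$.

### 2.2 Decentralized communication

Fix a connected graph $G$ on $n$ vertices with $\chi>1$, called the *topology*. A *copy* of $G$ is obtained by placing the agents on its vertices in some order. In round $k$ the agents communicate over a graph $G(k)$ with Laplacian $W(k)$.

The sequence of graphs is *intact* if every $G(k)$ is a copy of $G$. It is a *sequence with failures* if it is obtained from an intact one by deleting any edges, possibly none.

A round consists of $r\ge1$ simultaneous exchanges over $G(k)$. One exchange suffices to multiply by $W(k)$. Two suffice for Metropolis weights, which require the degrees of the neighbors.

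The *flooding time* $D$ is the least number of rounds in which, on every intact sequence, a message forwarded by everyone gets from any agent to all others. We have $D=O(\chi\log n)$. Indeed, a product of $O(\chi\log n)$ matrices $I-W(k)/\lambda_{\max}$ differs from $\frac1n\mathbf 1\mathbf 1^\top$ by less than $1/n$ in operator norm, so it has no zero entry.

## 3 Lower bounds

We allow agents to send everything they know.

**Definition 1.** The initial *view* of an agent consists of its identifier and its data. After an exchange, its view consists of its previous view and the previous views of its current neighbors. An *$N$-round algorithm*, $N\ge1$, lets agent $i$ output an arbitrary function $x_i$ of its view after round $N$ and of a shared random seed. Outputs are assumed integrable. For a given class of instances, the algorithm is

1. *$\varepsilon$-accurate* if $\mathbb E\|\mathbf x-\mathbf x^*\|\le\varepsilon\sqrt n$ on every intact sequence;
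2. *$\delta$-feasible* if $\big\|\mathbb E\sum_i(A_ix_i-b_i)\big\|\le\delta n$ on every sequence with failures.

The algorithm may depend on $G$ and $N$. When links fail, it need not be accurate. Feasibility is required only of the final output, and only in expectation. Thus every method with feasible iterates on all graph sequences is covered, along with many methods whose iterates are infeasible.

The requirement under failures is essential. If intact operation were guaranteed, the agents could flood their data and stop after $D$ rounds.

We first describe all $0$-feasible algorithms. Let $y_i^k$ be the expected output of agent $i$ when all graphs after round $k$ are replaced by empty ones. In particular, $\mathbf y^N=\mathbb E\mathbf x$.

**Theorem 1.** *Let $r=1$ and consider a $0$-feasible algorithm. For each round $k$ there are vectors $\phi^k_{ij}=-\phi^k_{ji}\in\operatorname{Im}A_i\cap\operatorname{Im}A_j$, determined by the instance and by $G(1),\dots,G(k-1)$, such that*

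$$A_iy_i^k=A_iy_i^{k-1}+\sum_{j:\ \{i,j\}\in E(k)}\phi_{ij}^k.$$

So the algorithm in effect chooses a transfer for every pair of agents, and the network decides which transfers take place. The transfers may be arbitrarily large and may depend on the whole past. Our main result is that this freedom gives no acceleration.

**Theorem 2.** *Let $r=1$, and let $G$ be any connected graph with $\chi\ge4200\Delta^9$. Every $\varepsilon$-accurate, $0$-feasible algorithm for problem (2) satisfies*

$$N\ \ge\ \frac{\chi}{4200\,\Delta^9}\,\ln\frac1\varepsilon.$$

The proof follows a slowly varying test vector attached to the agents. We construct random relabelings under which every possible transfer has zero expected effect on the correlation between the error and this vector. That correlation then decays at the rate of plain gossip, whatever the algorithm does. The distribution of the relabelings does not depend on the algorithm. Proofs are given in the Appendix.

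Theorem 2 also applies to consensus optimization. Take the objectives $\frac12(x-a_i)^2$ and a dual method whose multipliers satisfy $\sum_is_i=0$ on all graphs, as those of [1, 3] do. Its primal estimate is $\mathbf a+\mathbf s$. Then $-\mathbf s$ is a $0$-feasible output for (2) with the same error. Hence no method in our model that stays in this subspace can improve the order $\chi$ on any family of topologies of bounded degree.

The next theorem allows a violation of the constraint and any number of exchanges per round.

**Theorem 3.** *Let $G=C_L\square H$, where $H$ is any connected graph, possibly a single vertex. Let $m=\lfloor L/(2r)\rfloor\ge3$. Every $\varepsilon$-accurate, $\delta$-feasible algorithm for problem (2) satisfies*

$$\varepsilon+\delta\Big(3+\min\Big\{\frac{2\pi N}m,\ m\Big\}\Big)\ \ge\ \frac14\cos^{2N}\frac\pi m.\tag{3}$$

*In particular, if $\varepsilon,\delta\in[0,\frac1{100}]$ are not both zero, then*

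$$N\ \ge\ \frac{m^2}{80}\ln\Big(1+\frac1{\varepsilon+\delta m}\Big).\tag{4}$$

*This holds even if accuracy is required only when every agent moves a distance of at most $8r$ in $G$ between consecutive rounds.*

On a ring with constant $r$ and $\delta=0$, this gives $\Omega(n^2\log\frac1\varepsilon)$ rounds. The quadratic dependence on $n$ in [12] is therefore optimal among all feasible algorithms.

For even $n$ and $r=1$, inequality (3) becomes $\varepsilon\ge\frac14(1-2/\chi)^{2N}$. Plain gossip contracts by $(\chi-1)/(\chi+1)$ per round, so on large rings its exponent is optimal up to a factor tending to two.

## 4 An optimal algorithm

Consider resource allocation. Let $T_r$ be the Chebyshev polynomial of degree $r$, and put

$$P(t)=T_r\Big(\frac{\lambda_{\max}+\lambda_2-2t}{\lambda_{\max}-\lambda_2}\Big)\Big/\,T_r\Big(\frac{\chi+1}{\chi-1}\Big).$$

The algorithm finds the target, approaches it by transfers along edges, and covers the remaining distance in small confirmed installments.

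**Algorithm 1.** Parameters: $\eta\in(0,1]$ and an integer $J\ge0$.

1. *Learn.* Flood the data for $D$ rounds. An agent that has received all data sets $\hat x_i=x_i^*$. Any other agent sets $\hat x_i=x_i^0$. Put $z_i=x_i^0-\hat x_i$.
2. *Transfer.* For $N_\eta=\big\lceil(1+\frac\chi{2r^2})\ln\frac1\eta\big\rceil$ rounds, update $\mathbf z\leftarrow(P(W(k))\otimes I)\mathbf z$. If $J=0$, output $x_i=\hat x_i+z_i$ and stop.
3. *Confirm.* Set the level $\ell_i=0$ and flood all knowledge for $JD$ rounds.
   - Agent $i$ moves to level 1 once it has verified that every agent received all data in step 1 and that $\|\mathbf z\|\le\eta\sqrt n$.
   - For $1\le\ell<J$, it moves from level $\ell$ to $\ell+1$ once it learns that every agent has reached level $\ell$.
4. Output $x_i=\hat x_i+(1-\ell_i/J)z_i$.

**Theorem 4.** *For resource allocation on any topology, the following hold.*

*(a) With $\eta=\varepsilon$ and $J=0$, Algorithm 1 is $\varepsilon$-accurate and $0$-feasible. It uses $D+N_\varepsilon$ rounds.*

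*(b) With $\delta>0$, any $\eta\in(0,1]$ and $J=\lceil\eta/\delta\rceil$, it is $0$-accurate and $\delta$-feasible. It uses $(J+1)D+N_\eta$ rounds.*

For problem (2) with $J=0$, the flooding in step 1 can be skipped by taking $\hat x_i=a_i$. The method then uses $O(\chi\log\frac1\varepsilon)$ rounds for $\varepsilon\le\frac12$. For arbitrary objectives the same bound holds when $\varepsilon\le1/n$, because $D=O(\chi\log n)$. Thus Theorem 2 is tight up to a factor depending only on the degree.

On tori the two bounds match in all parameters.

**Corollary 1.** *Let $G$ be a ring or a torus of fixed dimension with side $L\ge6r$. Let $\varepsilon,\delta\in[0,\frac1{100}]$ be not both zero. The least number of rounds of an $\varepsilon$-accurate, $\delta$-feasible algorithm for resource allocation is*

$$\Theta\left(\frac\chi{r^2}\,\log\Big(1+\frac1{\varepsilon+\delta\sqrt\chi/r}\Big)\right).$$

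Take $r=1$. As long as $\delta\le1/\sqrt\chi$, at least order $\chi$ rounds are needed. For larger $\delta$ the complexity is $\Theta(\sqrt\chi/\delta)$. The order $\sqrt\chi$ is reached only when a constant relative violation is accepted.

## 5 Separating complexities

The cost of feasibility adds to the cost of optimization; it does not multiply it. When $J=0$, step 1 can be replaced by any solver, feasible or not, that returns $\hat{\mathbf x}$ close to $\mathbf x^*$ on intact sequences. Step 2 converges to the projection of $\hat{\mathbf x}$ onto the feasible set, which is at least as close to $\mathbf x^*$.

For example, let $r=1$ and let $\sum_if_i(x_i)$ be smooth with condition number $\kappa$. Projected accelerated gradient descent, with its sums computed by flooding, gives a $0$-feasible method with

$$O\Big(\sqrt\kappa\log\frac\kappa\varepsilon\Big)\ \text{gradient calls per agent},\qquad O\Big((D\sqrt\kappa+\chi)\log\frac\kappa\varepsilon\Big)\ \text{rounds}.$$

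Its messages contain up to $n$ vectors, which the algorithm class of [1] permits. On tori $D=O(\sqrt\chi)$. Hence Theorem 2 cannot be strengthened by a factor $\sqrt\kappa$, even for first-order methods.

We now replace the equality in (1) by

$$\sum_{i=1}^n(A_ix_i-b_i)\le0.\tag{5}$$

A resource may now be left unused while messages are in transit, and the term $\chi$ disappears.

**Theorem 5.** *In each of the following cases there is a deterministic algorithm whose output satisfies (5) on every sequence with failures.*

*(a) If $A_i=I$, it outputs $\mathbf x^*$ after $2D$ rounds on intact sequences.*

*(b) Let the $A_i$ be arbitrary, and let a given $\gamma\in(0,1)$ satisfy*

$$\gamma\sum_i[A_i(x_i^*-x_i^0)]_+\le\sum_i(b_i-A_ix_i^0).$$

*Then it is $\varepsilon$-accurate after $D\lceil\gamma^{-1}\ln\frac1\varepsilon\rceil$ rounds.*

A suitable $\gamma$ exists whenever $\mathbf x^0$ is strictly feasible. No rank condition is needed, and $b_i$ need not belong to $\operatorname{Im}A_i$. Like Theorem 4, this result counts rounds in the model of Definition 1 and does not bound local work.

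## 6 Conclusion

On time-varying networks of bounded degree, the Laplacian condition number is the round complexity of solving resource allocation without risking the constraint. This holds topology by topology and for arbitrary algorithms. On rings and tori, acceleration can be bought only by accepting a violation, and Corollary 1 gives the exact order of the price.

Some questions remain. Theorem 2 assumes one exchange per round and loses a power of the degree, which we have not optimized. The trade-off with $\delta$ is determined only on tori. It would also be interesting to know the complexity when failures have a known bound on their duration.

## 7 Appendix

In the proofs of Theorems 1–3 we replace each output by its expectation over the seed. The result is still a function of the agent's view. It is still $\delta$-feasible, and it is still $\varepsilon$-accurate by Jensen's inequality. So the algorithm is deterministic, and all expectations below refer to random graph sequences.

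### 7.1 Proof of Theorem 1

Fix the instance and the first $k-1$ graphs, and let all graphs after round $k$ be empty. The output of agent $i$ then depends only on its set $S$ of neighbors in round $k$. Call it $y_i(S)$, so that $y_i(\emptyset)=y_i^{k-1}$. Define

$$\phi_{ij}^k=A_i\big(y_i(\{j\})-y_i(\emptyset)\big).$$

Compare the constraint when $G(k)$ is empty and when it is the single edge $\{i,j\}$. This gives $\phi^k_{ij}+\phi^k_{ji}=0$, so $\phi_{ij}^k$ lies in both images.

Now let $S$ be the actual set of neighbors of $i$, and keep only the edges from $i$ to $S$ in round $k$. Each $j\in S$ has the same view as in the graph with the single edge $\{i,j\}$. Feasibility gives

$$A_i\big(y_i(S)-y_i(\emptyset)\big)+\sum_{j\in S}\phi^k_{ji}=0.$$

Since $y_i(S)=y_i^k$, the theorem follows. ∎

### 7.2 Auxiliary lemmas for Theorem 2

For a partition of the vertices of $G$ into parts $V_p$, let $n_p=|V_p|$. For $p\ne q$, let $e_{pq}$ be the number of edges between $V_p$ and $V_q$, and put $e_p=\sum_{q\ne p}e_{pq}$.

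**Lemma 1.** *Let $\chi\ge4200\Delta^9$. There are a partition with $n_p\ge2\Delta^3e_p$ for all $p$, numbers $g_p$, and a number $0<\lambda\le2100\Delta^9/\chi$ such that*

$$\sum_pn_pg_p=0,\qquad\sum_pn_pg_p^2=n,\qquad\sum_{q\ne p}e_{pq}(g_p-g_q)=\lambda n_pg_p.\tag{6}$$

*Proof.* Note that $\Delta\ge2$. Let $v$ be a unit eigenvector for $\lambda_2$, and number the vertices so that $v_1\le\dots\le v_n$. Let $c(t)$ be the number of edges leaving $\{1,\dots,t\}$, and put $K=4\Delta^3$.

*The partition.* Start with $\mathcal T=\{0,n\}$. Examine the indices $1,\dots,n-1$ in order of nondecreasing $c(t)$. Add $t$ to $\mathcal T$ if its distance from the current set $\mathcal T$ is at least $Kc(t)$. At the end,

$$\operatorname{dist}(t,\mathcal T)\le Kc(t)\quad\text{for all }t.\tag{7}$$

Moreover, consecutive elements $s<t$ of $\mathcal T$ satisfy $t-s\ge K\max\{c(s),c(t)\}$, because the one added later has the larger value of $c$. Take the intervals $V_p=\{s+1,\dots,t\}$ as parts. Then $e_p\le c(s)+c(t)\le2n_p/K$, as required.

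*Approximation by a step vector.* For $V_p=\{s+1,\dots,t\}$, let $\mu_p=v_{s+\lceil n_p/2\rceil}$ be the median and let $J_p=[v_{s+1},v_t]$. Let $u$ be the vector equal to $\mu_p$ on $V_p$, and put $Q=\|v-u\|^2$. For an edge $e$, let $I_e$ be the interval between the values of $v$ at its endpoints. Then $\sum_e|I_e|^2=\lambda_2$.

Suppose $v_j<\theta<v_{j+1}$ with $s<j<t$. The number of $i\in V_p$ for which $\theta$ lies between $v_i$ and $\mu_p$ is $\min\{j-s,t-j\}$. By (7), this is at most $Kc(j)=K\,\#\{e:\theta\in I_e\}$. Integrating against $2|\theta-\mu_p|\,d\theta$ gives

$$\sum_{i\in V_p}(v_i-\mu_p)^2\le2K\sum_e\int_{I_e\cap J_p}|\theta-\mu_p|\,d\theta.$$

Let $l_{ep}=|I_e\cap J_p|$ and suppose $l_{ep}>0$. If $e$ has an endpoint $i\in V_p$, the integrand is at most $l_{ep}+|v_i-\mu_p|$. Otherwise $I_e\supseteq J_p$, and the integrand is at most $l_{ep}$.

We have $\sum_{e,p}l_{ep}^2\le\lambda_2$, and each vertex is an endpoint of at most $\Delta$ edges. Summing over $p$ and using the Cauchy–Schwarz inequality,

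$$Q\le2K\lambda_2+2K\sqrt{\lambda_2\Delta Q}\le2K\lambda_2+2K^2\Delta\lambda_2+\frac Q2.$$

Hence $Q\le65\Delta^7\lambda_2$. Since $\lambda_2\le2\Delta/\chi$, it follows that $Q\le\frac14$.

*The eigenvector.* The projection of $u$ onto $\mathbf 1^\perp$ has norm at least $1-\sqrt Q\ge\frac12$. Also,

$$u^\top Wu\le2\lambda_2+4\Delta Q\le261\Delta^8\lambda_2.$$

Let $\lambda$ be the least Rayleigh quotient of a nonzero vector that is constant on the parts and orthogonal to $\mathbf 1$. Then $0<\lambda\le1044\Delta^8\lambda_2\le2100\Delta^9/\chi$. The values $g_p$ of a minimizer of norm $\sqrt n$ satisfy (6). ∎

A *coloring* gives color $p$ to exactly $n_p$ agents. Its *test vector* $\mathbf w$ has $w_i=g_p$ when agent $i$ has color $p$. Every test vector has sum zero and norm $\sqrt n$.

**Lemma 2.** *Given a coloring with test vector $\mathbf w$, one can jointly draw a copy of $G$ with edge set $E'$ and a new coloring with test vector $\mathbf w'$ such that*

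$$\mathbb E\,\mathbf w'=(1-\lambda)\mathbf w,\qquad\mathbb E\big[1_{\{i,j\}\in E'}(w_i'-w_j')\big]=0\quad\text{for all }i\ne j.\tag{8}$$

*Proof. Sites.* Call $z\in V_p$ *deep* if all vertices within distance 2 of it lie in $V_p$. At most $\Delta e_p$ vertices of $V_p$ are not deep, so at least $\Delta^3e_p$ are deep. A ball of radius 3 contains at most $\Delta^3$ vertices. We can therefore choose greedily $e_p$ deep vertices of $V_p$ at pairwise distance at least 4.

For each chosen $z$, fix a neighbor $z'$ and call $(z,z')$ a *site*. Different sites are disjoint and nonadjacent. All neighbors of a site lie in its own part. To each edge between $V_p$ and $V_q$, assign one site $(z,z')$ in $V_p$ and one site $(t,t')$ in $V_q$, using every site once.

*The random round.* We define two color patterns $\alpha$ and $\beta$ on the vertices. Both start equal to $p$ on $V_p$. With probability $\frac12$ the round is *plain* and they are left unchanged. Otherwise it is *twisted*, and for every assigned pair of sites we set

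$$\alpha(z)=q,\quad\alpha(t)=p,\qquad\beta(z')=q,\quad\beta(t')=p.$$

Both patterns still use each color $p$ exactly $n_p$ times. Place the agents on the vertices uniformly at random, subject to their old colors agreeing with $\alpha$. This defines $E'$. The new color of an agent is the value of $\beta$ at its vertex.

*The first identity.* In a plain round nobody changes color. In a twisted round, exactly $2e_{pq}$ vertices have $\alpha=p$ and $\beta=q\ne p$, namely the vertices $t$ and $z'$ above. So for an agent $i$ of color $p$, equation (6) gives

$$\mathbb E\,w_i'=g_p+\frac12\cdot\frac2{n_p}\sum_{q\ne p}e_{pq}(g_q-g_p)=(1-\lambda)g_p.$$

*The second identity.* Let $i$ and $j$ have old colors $p$ and $q$. They occupy any given ordered pair of distinct vertices with $\alpha$-colors $(p,q)$ with a probability that depends only on $p$ and $q$. This probability is the same in both kinds of round. It therefore suffices to show that $\mathbb EF_{pq}=0$, where

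$$F_{pq}=\sum_{(u,u'):\ u\sim u',\ \alpha(u)=p,\ \alpha(u')=q}\big(g_{\beta(u)}-g_{\beta(u')}\big).$$

For $p=q$ the sum vanishes, because each edge appears in both directions. Let $p\ne q$. In a plain round, $F_{pq}=e_{pq}(g_p-g_q)$. In a twisted round the contributions are as follows.

- The edges between $V_p$ and $V_q$ touch no site. They again contribute $e_{pq}(g_p-g_q)$.
- On each of the $2e_{pq}$ corresponding site edges $zz'$ and $tt'$, the old colors are $p$ and $q$ and the new colors are reversed. Together they contribute $-2e_{pq}(g_p-g_q)$.
- Any other edge at a vertex $z$ or $t$ has equal new colors at its ends, so it contributes zero.
- All remaining edges have equal old colors at their ends, so they do not occur in the sum.

Thus $F_{pq}=-e_{pq}(g_p-g_q)$ in a twisted round, and $\mathbb EF_{pq}=0$. ∎

### 7.3 Proof of Theorem 2

Fix a coloring with test vector $\mathbf w^0$. Consider the instances (2) with $a_i=\pm w_i^0$, where the signs are chosen separately. The output $y_i^0$ depends only on $a_i$, and $\sum_iy_i^0=0$ for every choice of signs. Changing one sign at a time shows that $\mathbf y^0$ is the same for all these instances.

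We may therefore take $\mathbf a=\mathbf x^*\in\{\mathbf w^0,-\mathbf w^0\}$ with

$$|\langle\mathbf x^*-\mathbf y^0,\mathbf w^0\rangle|\ge n.$$

Generate $G(k)$ and $\mathbf w^k$ by applying Lemma 2 repeatedly with fresh randomness. By Theorem 1,

$$\langle\mathbf y^k-\mathbf y^{k-1},\mathbf w^k\rangle=\sum_{i<j}\phi^k_{ij}\,1_{\{i,j\}\in E(k)}\,(w_i^k-w_j^k).$$

Both $\phi^k$ and $\mathbf y^{k-1}$ are determined by the earlier rounds. Conditioning on those rounds and using (8),

$$\mathbb E\langle\mathbf x^*-\mathbf y^k,\mathbf w^k\rangle=(1-\lambda)\,\mathbb E\langle\mathbf x^*-\mathbf y^{k-1},\mathbf w^{k-1}\rangle.$$

Every generated sequence is intact, so $|\langle\mathbf x^*-\mathbf y^N,\mathbf w^N\rangle|\le\varepsilon n$. Since $\lambda\le\frac12$, we obtain $\varepsilon\ge(1-\lambda)^N\ge e^{-2\lambda N}$. The bound on $\lambda$ in Lemma 1 completes the proof. ∎

### 7.4 Proof of Theorem 3

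*The moving network.* The graph consists of $L$ layers, each a copy of $H$. Divide the agents into $2m$ *slabs*, each made of between $r$ and $2r$ consecutive layers. Slab $i$ has $n_i\ge n/(4m)$ agents. Edges inside a slab never change or fail.

The slabs occupy slots indexed by $\mathbb Z_{2m}$. The edges between slots $q$ and $q+1$ form *joint* $q$. To *reflect* at a joint, exchange its two slabs and reverse the order of the layers in each. The result is again a copy of $G$, and that joint connects the same pairs of agents as before.

Let $\xi_1,\dots,\xi_{2N}$ be independent fair coins. At step $t=1,\dots,2N$, record each joint $q\equiv t\pmod2$ as a *meeting* of its two slabs. Then, if $\xi_t$ is heads, reflect at all these joints. Let $G(k)$ be the graph after step $2k-1$. Its joints are exactly the meetings of steps $2k-1$ and $2k$. A reflection moves an agent by at most $4r$ layers, which gives the stated bound on the motion.

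The meetings of step $t$, as sets of edges, are determined by $\xi_1,\dots,\xi_{t-1}$. So is the index $q_i^t$ of the joint at which slab $i$ meets. Given these coins, $q_i^{t+1}=q_i^t\pm1$ with equal probabilities. Put

$$\rho=\cos\frac\pi m,\qquad w_i^t=\rho^{2N-t}\cos\frac{\pi q_i^t}m.$$

The addition formula for the cosine gives

$$\mathbb E[w_i^{t+1}\mid\xi_1,\dots,\xi_{t-1}]=w_i^t,\qquad|w_i^{t+1}-w_i^t|\le\beta_t:=\rho^{2N-t-1}\sin\frac\pi m.\tag{9}$$

The two slabs of a meeting $M$ have the same weight, which we denote by $w_M$.

*Truncated executions.* Let $Y_i^t$ be the sum of the outputs in slab $i$ when all meetings after step $t$ are deleted. The vector $Y^t$ is determined by the instance and by $\xi_1,\dots,\xi_{t-1}$. For a meeting $M$ of slabs $i$ and $j$ at step $t$, define its *defect*

$$\psi_M=Y_i^t+Y_j^t-Y_i^{t-1}-Y_j^{t-1}.$$

Call a set $\mathcal S$ of meetings *closed* if, along with each meeting, it contains all earlier meetings of both its slabs. Run the algorithm with only the joints in $\mathcal S$ present. We claim that slab $i$ then outputs the total $Y_i^{t_i}$, where $t_i$ is its last step in $\mathcal S$, or $0$ if there is none.

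Every slab has at least $r$ layers. So the views in a slab after a round depend only on which of its two joints are present, and on the preceding views in it and in the slabs attached to it.

If $2k\le t_i$, both joints of slab $i$ are present in round $k$, and closedness gives $t_j\ge2k-1$ for both partners $j$. By induction on $k$, the views in slab $i$ after round $k$ are those of the intact execution. If $t_i=2k-1$, the same reasoning shows that they are those of the execution truncated after step $2k-1$. In later rounds the slab is isolated. This proves the claim.

The sum of all outputs is therefore $\sum_iY_i^0+\psi(\mathcal S)$, where $\psi(\mathcal S)=\sum_{M\in\mathcal S}\psi_M$. By feasibility,

$$|\psi(\mathcal S)-\psi(\mathcal S')|\le2\delta n\quad\text{for all closed }\mathcal S,\mathcal S'.\tag{10}$$

*The total effect of the defects.* Put $B_t=\sum_{1\le s<t}\beta_s$ and $B=B_{2N}$. Then

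$$B\le\min\Big\{2N\sin\frac\pi m,\ \cot\frac\pi{2m}\Big\}\le\min\Big\{\frac{2\pi N}m,\ m\Big\}.$$

For a meeting $M$ at step $t$, set $h^\pm_M=B_t\pm w_M\in[-1,B+1]$. By (9), both $h^+$ and $h^-$ are nondecreasing along the meetings of each slab. Their sublevel sets are thus closed, and (10) gives

$$\Big|\sum_Mw_M\psi_M\Big|=\frac12\Big|\int_{-1}^{B+1}\big(\psi(\{h^-\le\theta\})-\psi(\{h^+\le\theta\})\big)\,d\theta\Big|\le(B+2)\delta n.\tag{11}$$

*The error.* Let $X_i^*$ be the sum of the optimal values in slab $i$, and let $Z^t=X^*-Y^t$. Then

$$\langle Z^t,w^t\rangle=\langle Z^{t-1},w^t\rangle-\sum_{M\text{ at step }t}w_M\psi_M.$$

For $t\ge2$, (9) gives $\mathbb E\langle Z^{t-1},w^t\rangle=\mathbb E\langle Z^{t-1},w^{t-1}\rangle$. At the last step, $|\langle Z^{2N},w^{2N}\rangle|\le\|\mathbf x-\mathbf x^*\|_1\le\varepsilon n$. Summing over $t$ and using (11),

$$\varepsilon n\ge\rho^{2N-1}|\langle Z^0,c\rangle|-(B+2)\delta n,\qquad c_i=\cos\frac{\pi q_i^1}m.\tag{12}$$

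*The instance.* Since $m\ge3$, we have $\sum_ic_i=0$ and $\sum_ic_i^2=m$. Give each agent of slab $i$ the datum $\sigma_i\,nc_i/(4mn_i)$, where $\sigma_i=\pm1$. These data have absolute value at most 1, so every choice of signs is an instance of (2).

The total $Y_i^0$ depends only on $\sigma_i$. Comparing the signs that maximize and that minimize $\sum_iY_i^0$ gives

$$\sum_i|Y_i^0(+1)-Y_i^0(-1)|\le2\delta n.$$

When all signs equal $\sigma$, the data sum to zero and $\langle X^*,c\rangle=\sigma n/4$. Hence one of these two instances has $|\langle Z^0,c\rangle|\ge n/4-\delta n$. Substituting into (12) proves (3).

*Proof of (4).* Put $s=\varepsilon+\delta m$. For $m\ge3$ we have $\rho^2\ge e^{-13/m^2}$.

Suppose $s\le\frac1{64}$. The left side of (3) is at most $2s$, so

$$N\ge\frac{m^2}{13}\ln\frac1{8s}\ge\frac{m^2}{52}\ln\Big(1+\frac1s\Big).$$

Suppose $s>\frac1{64}$. Then $\ln(1+1/s)<4.2$, so (4) holds if $N\ge m^2/19$. Otherwise the right side of (3) is at least $\frac18$, and so $2\pi\delta N/m\ge\frac18-\frac4{100}$. Therefore

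$$N\ge\frac m{74\,\delta}\ge\frac{m^2}{74\,s}\ge\frac{m^2}{74}\ln\Big(1+\frac1s\Big).\qquad∎$$

### 7.5 Proofs of Theorem 4 and Corollary 1

*Theorem 4.* Since $P(0)=1$, step 2 preserves $\sum_iz_i$ on every graph. Thus $\hat{\mathbf x}+\mathbf z$ is always feasible.

On an intact sequence, $\hat{\mathbf x}=\mathbf x^*$ and $\sum_iz_i=0$. We have $T_r(1+y)\ge1+r^2y$ for $y\ge0$, so $|P|\le(1+2r^2/\chi)^{-1}$ on $[\lambda_2,\lambda_{\max}]$. Using $1/\ln(1+y)\le1+1/y$, we get $\|\mathbf z\|\le\eta\sqrt n$ after step 2. This proves (a).

In (b), every agent reaches level $J$ on an intact sequence, so the output is $\mathbf x^*$. Consider now a sequence with failures. If all levels are zero, the output is feasible.

Otherwise some agent has verified that $\hat{\mathbf x}=\mathbf x^*$ and $\|\mathbf z\|\le\eta\sqrt n$. In particular, $\sum_iz_i=0$. By the rule for advancing, all levels lie in $\{\ell,\ell+1\}$ for some $\ell$. The violation is therefore

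$$\frac1J\Big\|\sum_{i:\ \ell_i=\ell+1}z_i\Big\|\le\frac{\eta n}J\le\delta n.\qquad∎$$

*Corollary 1.* Let $\nu$ be the dimension of the torus; constants may depend on it. We have $\lambda_2=4\sin^2(\pi/L)$ and $\lambda_{\max}=\Theta(1)$. Hence $\chi=\Theta(L^2)$ and $m=\Theta(\sqrt\chi/r)$. The lower bound is (4).

For the upper bound we first estimate $D$. By the edge-isoperimetric inequality for grids [23], at least $|S|^{1-1/\nu}$ edges leave any nonempty set $S$ with $|S|\le n/2$. An informed set of that size thus gains at least $|S|^{1-1/\nu}/(2\nu)$ agents per exchange, and it exceeds $n/2$ after $O(L)$ exchanges. The same holds, backwards in time, for the set of agents that can reach a given recipient. The two sets intersect, so $D=O(m)$.

Now apply Theorem 4.

- If $\delta m\le\varepsilon$, part (a) gives $O(m^2\log\frac1\varepsilon)$ rounds.
- If $\varepsilon<\delta m\le1$, part (b) with $\eta=\delta m$ gives $O(m^2+m^2\log\frac1{\delta m})$ rounds.
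- If $\delta m>1$, part (b) with $\eta=1$ gives $O(m/\delta)$ rounds.

Each of these bounds is $O\big(m^2\log(1+\frac1{\varepsilon+\delta m})\big)$. ∎

### 7.6 Proof of Theorem 5

The agents start at level 0 and flood all knowledge. An agent reaches level 1 when it has all data, and hence knows $\mathbf x^*$. For $\ell\ge1$, it reaches level $\ell+1$ when it learns that everyone has reached level $\ell$. Levels never differ by more than one. On an intact sequence, all levels are at least $\ell$ after $\ell D$ rounds.

(a) Output $x_i^0$ at level 0, $\min\{x_i^0,x_i^*\}$ at level 1, and $x_i^*$ at higher levels. If no level exceeds 1, then $\mathbf x\le\mathbf x^0$. Otherwise all levels are at least 1, and $\mathbf x\le\mathbf x^*$. In both cases (5) holds.

(b) At level $\ell$, output $x_i^*+(1-\gamma)^\ell(x_i^0-x_i^*)$. At level 0 this is $x_i^0$, so it does not require knowing $\mathbf x^*$. If all levels lie in $\{\ell,\ell+1\}$, then the feasibility of $\mathbf x^*$ gives

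$$\sum_i(A_ix_i-b_i)\le(1-\gamma)^\ell\Big(\sum_i(A_ix_i^0-b_i)+\gamma\sum_i[A_i(x_i^*-x_i^0)]_+\Big)\le0.$$

On an intact sequence, the error after $\ell D$ rounds is at most $(1-\gamma)^\ell\sqrt n$. ∎
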